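# Sharp Limits of Divide-and-Conquer for Guarantee Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Havasi, Parbhoo and Doshi-Velez search for a large box on which a local explanation is faithful by halving the feature set, solving each half, and shrinking the resulting bounds. They give no volume guarantee unless the optimal boxes of feature subsets are nested. We determine how well any algorithm of this kind can do, when its splits are independent of the model and it has unlimited resources for each subproblem.

Suppose there are $D$ features, boxes must be entirely faithful, and either the anchor is a corner of the domain or the faithful region is sign-symmetric. On convex regions, the best possible loss in geometric mean side length is a factor $(1+o(1))\log_2 D/(2\mathrm e)$. It is attained by merging with an Itakura–Saito projection. On arbitrary regions whose optimal box has relative volume $V$, the best possible guarantee is $V^{(1+o(1))\log_2 D}$. The original algorithm, even with exact subroutines, can lose a factor $D^{1/2-\epsilon}$ in the first setting and has worst case $V^{\Theta(D)}$ in the second.

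## 1 Introduction

A local surrogate model (Ribeiro et al., 2016) is useful only where it agrees with the model that it explains. An anchor box describes such a region by one interval per feature, and a larger box lets the explanation be reused on more inputs. Havasi et al. (2024) show that approximating the largest box takes exponentially many model evaluations. They therefore propose FindAnchor, which solves the problem on subsets of the features and uses each solution to restrict later searches.

These restrictions are permanent: whatever is discarded for a subset is lost for the full problem. Havasi et al. note that this is harmless when the optimal boxes are *nested*. Otherwise they expect a good solution, but leave it without a formal guarantee.

In this work, we determine the cost of permanent restrictions. We prove i) lower bounds for every divide-and-conquer algorithm with model-independent splits; ii) matching upper bounds for two simple merge rules, assuming that each merge is solved exactly; iii) that FindAnchor with exact subroutines is far from these limits. Table 1 summarizes the results. An instance is *one-sided* if its anchor is a corner of the domain.

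| Faithful region | Measure of loss | FindAnchor | Best divide-and-conquer |
|---|---|---|---|
| Convex, one-sided | factor per side | $\ge D^{1/2-\epsilon}$ | $(1+o(1))\frac{\log_2D}{2\mathrm e}$ |
| Convex, any anchor | factor per side | $\ge D/4$ | $\Theta(\log D)$ |
| Arbitrary, one-sided | exponent of $V$ | $\Theta(D)$ | $(1+o(1))\log_2D$ |
| Arbitrary, any anchor | exponent of $V$ | infinite | infinite |

*Table 1: Worst-case loss for entirely faithful boxes and exactly solved subproblems.*

## 2 Related Works

**Box explanations.** Anchors are due to Ribeiro et al. (2018). Dandl et al. (2023) compare methods for finding boxes over continuous features, and Dhurandhar et al. (2024) certify cubes. Blanc et al. (2022) bound the queries needed to find Boolean certificates. Their lower bounds, like that of Havasi et al. (2024), count evaluations, whereas ours hold with unlimited evaluations. We know of no earlier approximation analysis of FindAnchor without nestedness.

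**Bargaining and Nash welfare.** On a convex one-sided instance, the largest box is the bargaining solution of Nash (1950), and nestedness corresponds to population monotonicity (Thomson, 1983). Banerjee et al. (2022) and Huang et al. (2022) prove nearly logarithmic lower bounds for online Nash welfare. Our convex construction shares their pattern of retiring agents in stages. In their model, goods arrive and utilities grow. In ours, groups merge and utilities shrink.

**Online covering.** After taking logarithms, shrinking a box resembles online covering (Alon et al., 2009; Koufogiannakis and Young, 2013). Revealing a hidden optimum in stages is a standard adversary there (see Gupta et al., 2021), and we borrow it. Doron-Arad and Naor (2026) prove a randomized $\widetilde\Omega(\sqrt m)$ lower bound for online set cover with $m$ sets. Our adversary has only about $\log_2D$ rounds, and must encode them in one region chosen before the splits.

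**Projection methods.** Our convex merge rule is a Bregman (1967) projection for the divergence of Itakura and Saito (1968). Bregman projections are an established tool in online algorithms (Buchbinder et al., 2019). Our contribution is their use for merging boxes, and the analysis that gives the optimal constant.

## 3 Anchor Boxes without Nestedness

**Notation and Setting.** The anchor is the origin, and every box contains it. The *faithful region* $F$ is the part of a given bounding box on which the surrogate matches the model. We assume that $F$ is closed and contains a box of positive volume.

For $I\subseteq[D]$, the *slice* $F_I$ consists of the points of $F$ that vanish outside $I$. A box on $I$ has the form $\prod_{i\in I}[-l_i,u_i]$, with *sides* $l_i,u_i\ge0$. Its *purity* is the probability that a uniform point of it lies in $F_I$. It is *pure* if it is contained in $F_I$.

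Volumes are relative to the bounding box, and $V$ is the largest volume of a pure box on $[D]$. The *side ratio* of an output $\mathbb A$ is
$$R=(V/|\mathbb A|)^{1/D}.$$

In a one-sided instance we scale the bounding box to $[0,1]^D$ and write boxes as $[0,u]$. Our one-sided results for pure boxes also hold when $F\subseteq[-1,1]^D$ is invariant under changing the sign of any coordinate. Indeed, $[-l,u]$ is then pure exactly when $[0,\max(l,u)]$ is. All asymptotic notation refers to $D\to\infty$.

### 3.1 The Structural Challenge: Losses Accumulate over the Levels of the Recursion

**Definition 3.1 (Divide-and-conquer algorithm).** The algorithm draws a random seed independent of $F$. The seed determines a tree with root $[D]$, in which each node $I$ with $|I|\ge2$ is split into children $I_1,I_2$ whose sizes differ by at most one. Each node receives a pure box $\mathbb A_I$ on $I$ such that

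1. $\mathbb A_I$ is determined by the seed and the slice $F_I$;
2. $\mathbb A_I\subseteq\mathbb A_{I_1}\times\mathbb A_{I_2}$.

The output is $\mathbb A=\mathbb A_{[D]}$. A *lenient* algorithm is defined in the same way, except that its boxes only need purity at least $1/2$.

The definition allows any objective, any intermediate merge steps, and any amount of hedging against features that have not yet been seen.

**Theorem 3.2.** *For every divide-and-conquer algorithm there is a one-sided instance, with $F$ a convex polytope, on which*
$$\mathbb E[1/R]\le\frac{2\mathrm e+o(1)}{\log_2D}.$$
*In particular, $\mathbb E[R]\ge(1-o(1))\log_2D/(2\mathrm e)$. For lenient algorithms the same holds with $4\mathrm e$ in place of $2\mathrm e$.*

Proof: See Appendix A.1.

**Theorem 3.3.** *Let $D$ be sufficiently large and $0<v<1$. For every divide-and-conquer algorithm there is a one-sided instance with $V\ge v$ on which, with probability $1-o(1)$,*
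$$|\mathbb A|\le v^{\log_2D-8\log_2\log_2D-6}.$$
*If $v\le2^{-D/\log_2D}$, this also holds for lenient algorithms.*

Proof: See Appendix A.2.

In both constructions, a large pure box is indexed by a secret word. Doubling the size of a slice reveals at most one more letter. The algorithm must therefore commit about $\log_2D$ times, each time before it knows the next letter.

Without convexity, an interior anchor rules out any guarantee.

**Proposition 3.4.** *For $D\ge3$ and every divide-and-conquer algorithm, there is a region $F\subseteq[-1,1]^D$ with $V=1/8$ on which the output has volume zero with probability at least $1/2$.*

Proof: See Appendix A.3.

### 3.2 Merge Rules that Attain the Limits

**Overview.** Both rules solve one problem per node and search only within the children's bounds. Write $h=\lceil\log_2D\rceil$.

**Base Case and Recursion.** Each leaf receives its largest pure interval. At an internal node $I$, let $u$ be the vector of nonzero sides of $\mathbb A_{I_1}\times\mathbb A_{I_2}$. Among the pure boxes on $I$ with side vector $w\le u$,

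- **MaxMerge** chooses one of largest volume;
- **ProjectMerge** chooses the one that minimizes $\sum_j\left(\frac{w_j}{u_j}-\ln\frac{w_j}{u_j}-1\right)$.

**Theorem 3.5.** *For convex $F$ and any anchor, ProjectMerge satisfies $R\le h+2$. For convex one-sided instances it satisfies $R\le 1+h/2$, and also*
$$R\le\frac{h}{2\mathrm e}+O(\sqrt h\,\ln h).$$
*These bounds hold for every choice of splits.*

Proof: See Appendix A.4.

**Theorem 3.6.** *For every one-sided instance and every choice of splits, MaxMerge returns volume at least $V^{h+1}$.*

Proof: See Appendix A.5.

**Why not maximize volume on convex regions?** Volume depends only on $l_i+u_i$, so a small gain can justify discarding one side of an interval entirely. The projection never does this. Its optimality conditions also telescope along the tree, which lets us compare the output directly with the optimal box.

**What do the rules cost?** They solve $2D-1$ subproblems, but we give no bound on the evaluations needed for each. The upper bounds identify what the recursive structure permits. They do not avoid the exponential evaluation bound of Havasi et al.

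## 4 Results and Discussion

We now compare FindAnchor with these limits. We use the idealized form for which Havasi et al. discuss optimality, with purity one and unlimited sampling and search.

A *call* on a set $J$ replaces the current bounds on $J$ by a largest pure box within them. FindAnchor makes one call at each leaf. After solving the children $I_1,I_2$ of a node, it makes calls on $I_1\cup I_2[:t]$ and $I_2\cup I_1[:t]$ for $t=1,\dots,\min(|I_1|,|I_2|)$. Here $I[:t]$ denotes the first $t$ features of $I$, in an order independent of $F$.

### 4.1 Losing volume on arbitrary regions

**Theorem 4.1.** *On one-sided instances, FindAnchor returns volume at least $V^{2D-1}$. For every $D\ge3$ and $0<v<1$, there is a one-sided instance with $V=v$ on which it returns volume at most $v^{D/4}$ for every choice of splits.*

Proof: See Appendix B.1.

**The loss appears at moderate dimension.** At $D=30$ and $v=1/2$, half of the domain is a pure box, and FindAnchor returns less than $0.6\%$ of the domain.

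### 4.2 Losing side length on convex regions

**Theorem 4.2.**

*(a) For every $D\ge4$, there is a convex region with an interior anchor on which FindAnchor has $R\ge D/4$ for every choice of splits.*

*(b) For every fixed $\epsilon>0$ and all sufficiently large $D$, there is a convex one-sided instance on which FindAnchor has $R\ge D^{1/2-\epsilon}$ with probability $1-o(1)$.*

Proof: See Appendices B.2 and B.3.

**The two examples exploit different steps.** In (a), the earliest calls discard the useful side of every interval. In (b), each added feature justifies a small sacrifice elsewhere, and these sacrifices accumulate. ProjectMerge loses only $O(\log D)$ on both.

## 5 Conclusions

For pure boxes on one-sided instances, we determined the best guarantee of divide-and-conquer, including its leading constant, for both convex and arbitrary regions. Changing the merge rule improves FindAnchor's polynomial losses to logarithmic ones, and no merge rule improves them further.

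The lower bounds of Theorems 3.2 and 3.3 are asymptotic. They do not cover algorithms that adapt their splits to the model or reopen discarded bounds. We have not determined the leading constant for convex regions with arbitrary anchors, or FindAnchor's exact worst case on convex regions.

## A Theoretical results

The first two proofs share some notation. Let $D$ be large, and put
$$k=\lfloor\log_2D-8\log_2\log_2D\rfloor,\qquad \lambda=1+1/k,\qquad m_s=2^{s-k}D.$$
For $0\le s\le k$, *layer $s$* consists of the $2^{k-s}$ nodes at depth $k-s$. They partition $[D]$. Each has size $\lfloor m_s\rfloor$ or $\lceil m_s\rceil$, which lies between $k^8$ and $\lambda m_s$.

By Hoeffding's inequality, an average of $n$ independent indicators deviates from its mean by at least $\theta$ in a given direction with probability at most $\mathrm e^{-2n\theta^2}$. For a node in any layer and $\theta=k^{-2}$, this is at most $\mathrm e^{-2k^4}$.

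For words $a,b$, let $a\wedge b$ be the length of their longest common prefix, and write $a_{\le s}=(a_1,\dots,a_s)$.

### A.1 Proof of Theorem 3.2

**The instance.** Let $\mathcal W=[k]\times[k-1]\times\dots\times[1]$. Draw a secret $a$ and labels $c(1),\dots,c(D)$ independently and uniformly from $\mathcal W$. For $b\in\mathcal W$, define
$$\tau_b(i)=\min\{t:c_t(i)=b_t\},\qquad y^b_i=2^{-\tau_b(i)}.$$
For fixed $b$, the variable $\tau_b(i)$ is uniform on $[k]$, because
$$\mathbb P(\tau_b(i)=t)=\frac{k-t+1}{k}\cdot\frac1{k-t+1}.$$
Let $U_s=\{i:\tau_a(i)>s\}$ and $C=\lambda^22^{-k}D/k$. Define
$$P_b=\Big\{0\le x\le y^b:\ \sum_{i\in U_{a\wedge b}}x_i\le C\Big\},\qquad F=\operatorname{conv}\bigcup_{b\in\mathcal W}P_b.$$

Each $P_b$ is preserved by multiplying coordinates by numbers in $[0,1]$. Hence so is $F$, and $F_I$ is the convex hull of the slices $(P_b)_I$. Since $U_k=\emptyset$, the box $P_a=[0,y^a]$ is pure.

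Call the labels *typical* for the tree if
$$|\{i\in I:\tau_b(i)=t\}|\le\lambda|I|/k\tag{1}$$
for all $b,t$ and all nodes $I$ in layer $0$. By summation, (1) then holds in every layer. The labels are atypical with probability at most $D\,k!\,k\,\mathrm e^{-2k^4}=o(1/k)$. This event does not involve $a$. Fix the seed and typical labels, so that only $a$ is random.

**What a slice reveals.** Let $I$ be in layer $s<k$. If $a\wedge b\ge s$, then $U_s=\{i:\tau_b(i)>s\}$, and (1) gives
$$\sum_{i\in I\cap U_s}y_i^b\le\sum_{t>s}2^{-t}\frac{\lambda|I|}{k}\le 2^{-s}\frac{\lambda^2m_s}{k}=C.\tag{2}$$
As $U_{a\wedge b}\subseteq U_s$, the sum constraint in $P_b$ is then redundant on the slice. So $(P_b)_I$ is the whole box $\prod_{i\in I}[0,y_i^b]$. If instead $a\wedge b<s$, then $P_b$ is determined by $b$ and $a_{\le s}$. Therefore $F_I$, and with it $\mathbb A_I=[0,u^I]$, depends only on $a_{\le s}$.

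Every $(P_b)_I$ satisfies $\sum_{i\in I\cap U_s}x_i\le C$. For $a\wedge b\ge s$ this is (2), and otherwise it follows from $U_s\subseteq U_{a\wedge b}$. Since $u^I\in F_I$,
$$\sum_{i\in I\cap U_s}u_i^I\le C.\tag{3}$$

**The loss.** Let $[0,u]$ be the output, so that $u_i\le u_i^I$ for $i\in I$. Put $g_i=k+1-\tau_a(i)$.

Given $a_{\le s}$, each $i\in U_s$ has $\tau_a(i)=s+1$ with probability $1/(k-s)$. In that case $g_i/y_i^a=(k-s)2^{s+1}$. So for a node $I$ in layer $s$, (3) gives
$$\mathbb E\sum_{i\in I:\,\tau_a(i)=s+1}\frac{g_iu_i}{y_i^a}\le2^{s+1}C.$$
Summing over the $2^{k-s}$ nodes and over $s=0,\dots,k-1$ yields
$$\mathbb E\,\frac1D\sum_i\frac{g_iu_i}{y_i^a}\le\frac{k2^{k+1}C}{D}=2\lambda^2.$$

By (1), each value in $[k]$ is taken by at most $\lambda D/k$ of the $g_i$. The $j$-th smallest $g_i$ is therefore at least $jk/(\lambda D)$. Since $D!\ge(D/\mathrm e)^D$, the geometric mean of the $g_i$ is at least $k/(\mathrm e\lambda)$. The AM–GM inequality now gives
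$$\frac1R\le\Big(\prod_i\frac{u_i}{y_i^a}\Big)^{1/D}\le\frac{\mathrm e\lambda}{k}\cdot\frac1D\sum_i\frac{g_iu_i}{y_i^a}.$$

For atypical labels we use $1/R\le1$. Altogether, $\mathbb E[1/R]\le2\mathrm e\lambda^3/k+o(1/k)$. Some fixed instance achieves this bound, and Jensen's inequality gives the bound on $\mathbb E[R]$.

**Lenient algorithms.** A closed convex set containing at least half of a box contains its center. Otherwise, a hyperplane strictly separating the center from the set would exclude more than half of the box. On our instances, halving every side therefore makes all boxes of a lenient algorithm pure. This changes $R$ by a factor of two. ∎

### A.2 Proof of Theorem 3.3

**The instance.** Draw $a$ uniformly from $[D]^k$. For each $b\in[D]^k$, independently form $T_b\subseteq[D]$ by including each feature independently with probability $k^{-2}$. Put $r=v^{k^3/((k+1)D)}$ and $r_0=r^D/(4D)$. A point $x\in[0,1]^D$ belongs to $F$ if, for some $b$,
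$$x_i\le r\ \text{ for all } i\in T_b,\qquad\text{and}\qquad |\{i:x_i>r_0\}|\le\lceil m_{a\wedge b}\rceil.\tag{4}$$

The following two events hold with probability $1-o(1)$.

- **(E1)** $|T_a|\le(k+1)D/k^3$. This follows from Hoeffding's inequality. It implies $V\ge r^{|T_a|}\ge v$.
- **(E2)** In each node $I$ of layer $1$, the sets $T_b$ of any $k$ distinct words cover at least $(k-2)|I|/k^2$ features. Indeed, each feature is covered with probability at least $1/k-1/k^2$, so the failure probability is at most $D^{k^2+1}\mathrm e^{-2k^4}=o(1)$.

**Each node commits to a word.** Call a feature *cut* in a box if its side is at most $r^{1-1/k}$. Let $I$ be in layer $s\ge1$, and suppose that all sides of $\mathbb A_I$ exceed $r^D$. We claim that, for some $b$ with $a\wedge b\ge s$, all but $3k^2$ features of $T_b\cap I$ are cut in $\mathbb A_I$.

Since $|I|>\lceil m_{s-1}\rceil$, a point whose coordinates in $I$ all exceed $r_0$ can satisfy (4) only with $a\wedge b\ge s$. If $\mathbb A_I$ is pure, applying this to its top corner proves the claim.

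In the lenient case, a uniform point of $\mathbb A_I$ has all these coordinates above $r_0$ with probability at least $3/4$. With probability at least $1/4$, it is also faithful. So some $b$ with $a\wedge b\ge s$ satisfies
$$\mathbb P(x_i\le r\text{ for all }i\in T_b\cap I)\ge D^{-k}/4.$$
Each uncut feature of $T_b\cap I$ contributes a factor at most $r^{1/k}$ to this probability. The assumption on $v$ gives $r^{1/k}\le2^{-1/2}$ for large $D$. Hence there are at most $2(k\log_2D+2)\le3k^2$ such features, which proves the claim.

Let $b^I$ be the lexicographically first word given by the claim. If some side of $\mathbb A_I$ is at most $r^D$, let $b^I$ be a fixed default word.

**The words are distinct.** Fix the seed and the sets $T_b$. On a node $I$ of layer $s$, the second condition in (4) is automatic whenever $a\wedge b\ge s$. So $F_I$ and $b^I$ depend only on $a_{\le s}$.

For $s<k$, it follows that $b^I_{s+1}=a_{s+1}$ with probability $1/D$. With probability at least $1-2^k/D=1-o(1)$, this happens at no node in layers $1,\dots,k-1$. Assume this, together with (E1) and (E2).

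If any node has a side at most $r^D$, then $|\mathbb A|\le r^D\le v^{k-5}$. Otherwise $a\wedge b^I=s$ for every node in layer $s\geq1$. The $k$ words on the path from a layer-$1$ node $I$ to the root are then distinct. By (E2), the number of features of $I$ that are cut in the output is at least
$$(k-2)|I|/k^2-3k^3\ge(k-3)|I|/k^2.$$
Consequently,
$$|\mathbb A|\le r^{(1-1/k)(k-3)D/k^2}=v^{(k-1)(k-3)/(k+1)}\le v^{k-5}.$$
By averaging, some fixed instance satisfies (E1) and has this bound with probability $1-o(1)$ over the seed. ∎

### A.3 Proof of Proposition 3.4

For $\sigma\in\{-1,1\}$, define $F^\sigma\subseteq[-1,1]^D$ by
$$F^\sigma=\{\sigma x_1,\sigma x_2,\sigma x_3\ge0\}\ \cup\ \{\sigma x_1,\sigma x_2,\sigma x_3\le0,\ x_1x_2x_3=0\}.$$
A pure box of positive volume must lie in the first set, so $V=1/8$.

Some node contains exactly two features $i,j$ from $\{1,2,3\}$. Its slice is $\{x_ix_j\ge0\}$ for either $\sigma$, so its box does not depend on $\sigma$. That box cannot extend in both directions along both features. For each seed, at least one value of $\sigma$ therefore forces volume zero. Averaging over the seed finishes the proof. ∎

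### A.4 Proof of Theorem 3.5

A side that is zero at its leaf is zero in every pure box, so we discard such sides. Let $N$ be the number that remain. Then $N\le2D$, and $N=D$ for one-sided instances.

**One merge.** The set $\mathcal P_I$ of side vectors of pure boxes on $I$ is compact and closed under decreasing coordinates. It is also convex, because a convex combination of side vectors describes the corresponding Minkowski combination of boxes.

Suppose the children's combined vector $u$ is positive. Averaging the two children's vectors, each padded with zeros, shows that $u/2\in\mathcal P_I$. The objective of ProjectMerge thus has a unique minimizer $w$ over all of $\mathcal P_I$, and $w$ is positive. Each term of the objective increases for $w_j>u_j$, so $w\le u$. Hence $w$ is the vector that ProjectMerge chooses.

Put $\eta_j=1-w_j/u_j\in[0,1)$. First-order optimality gives $\sum_j(y_j-w_j)(1/w_j-1/u_j)\le0$ for every $y\in\mathcal P_I$. Equivalently,
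$$\sum_j\Big(\frac{y_j}{w_j}-\frac{y_j}{u_j}\Big)\le\sum_j\eta_j.\tag{5}$$

Taking $y=u/2$ gives $\sum_j\psi(\eta_j)\le0$, where $\psi(\eta)=\frac{\eta}{1-\eta}-2\eta$. This function satisfies
$$\psi(\eta)\ge-\eta,\qquad\psi(\eta)=2\eta-1+\frac{(2\eta-1)^2}{1-\eta}\ge2\eta-1.$$
For any set $G$ of sides, apply the second bound on $G$ and the first outside $G$. Rearranging gives
$$\sum_j\eta_j\le\frac{|G|}{2}+\frac32\sum_{j\notin G}\eta_j.\tag{6}$$

**Summing over the tree.** Let $w^0$ be the side vector of the leaves. For $1\le s\le h$, let $w^s$ be the vector after all merges at depth at least $h-s$. Let $y$ describe an optimal box, and put
$$r_j^s=y_j/w_j^s,\qquad r_j=r_j^h,\qquad \eta_j^s=1-w_j^s/w_j^{s-1}.$$
Then $r_j^0\le1$, and $r_j^s$ is nondecreasing in $s$.

The restriction of $y$ to any node is pure. We may therefore sum (5) and (6) over the merges at depth $h-s$. Sides that take part in no such merge do not change. For every set $G$ of sides, we obtain
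$$\sum_j(r_j^s-r_j^{s-1})\le\frac{|G|}{2}+\frac32\sum_{j\notin G}\eta_j^s.\tag{7}$$

Taking $G$ to be all sides and summing over $s$ gives $\sum_jr_j\le N(1+h/2)$. For each feature, the ratio of optimal width to output width is at most the sum of $r_j$ over its sides. By AM–GM, $R\le(N/D)(1+h/2)$. This proves the first two bounds.

**The sharp constant.** Now let the instance be one-sided, so that sides are features, and let $h\ge2$. Let $t_i$ be the least $s\ge0$ with $r_i^s\ge r_i/h$. Since $\eta\le-\ln(1-\eta)$,
$$\sum_{s>t_i}\eta_i^s\le\ln(r_i/r_i^{t_i})\le\ln h.\tag{8}$$

Introduce the weights $\alpha_s=1/(h+\sqrt h-s)$ for $0\le s\le h$. They are increasing and at most $1/\sqrt h$. With the convention that $r_i^{s}=0$ at $s=-1$,
$$\sum_{s=0}^h\alpha_s(r_i^s-r_i^{s-1})\ge\alpha_{t_i}(r_i-r_i^{t_i-1})\ge(1-1/h)\,\alpha_{t_i}r_i.$$
Sum this over $i$. The terms with $s=0$ contribute at most $D/\sqrt h$. For $s\ge1$, apply (7) with $G=\{i:t_i\ge s\}$, followed by (8). This gives
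$$(1-1/h)\sum_i\alpha_{t_i}r_i\le\frac{D}{\sqrt h}+\frac12\sum_i\sum_{s=1}^{t_i}\alpha_s+\frac{3D\ln h}{2\sqrt h}.$$

Comparison with an integral shows that $\sum_{s=1}^t\alpha_s\le\ln(\alpha_t/\alpha_0)+1/\sqrt h$. Put
$$H=\frac1D\sum_i\ln(\alpha_{t_i}/\alpha_0)\ge0.$$
Since $R$ is the geometric mean of the $r_i$, AM–GM gives $\frac1D\sum_i\alpha_{t_i}r_i\ge\alpha_0\mathrm e^HR$. Therefore
$$(1-1/h)\,\alpha_0\,\mathrm e^HR\le\frac H2+\frac{3(1+\ln h)}{2\sqrt h}.$$
Finally, $H\mathrm e^{-H}\le1/\mathrm e$, so
$$R\le\frac{h+\sqrt h}{1-1/h}\left(\frac1{2\mathrm e}+\frac{3(1+\ln h)}{2\sqrt h}\right)=\frac h{2\mathrm e}+O(\sqrt h\ln h).\qquad∎$$

### A.5 Proof of Theorem 3.6

Let $[0,y]$ be optimal, and let $u\in[0,1]^D$ be the current bounds. On any set $J$, the box with sides $u_iy_i$ is pure and lies within these bounds. Choosing a largest pure box on $J$ therefore multiplies $\prod_iu_i$ by at least $\prod_{i\in J}y_i$.

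If every feature takes part in at most $q$ such steps, the final volume is at least $\prod_iy_i^q=V^q$. For MaxMerge we may take $q=h+1$. ∎

## B Results on FindAnchor

Every node is the set of some call. Every call is made either on a singleton, or on the set of an earlier call together with one more feature.

### B.1 Proof of Theorem 4.1

A node of size $n\ge2$ makes $2\lfloor n/2\rfloor$ calls, and its children have size at most $\lceil n/2\rceil$. By induction, each feature takes part in at most $2D-1$ calls. Appendix A.5 gives the guarantee $V^{2D-1}$.

For the example, put $p=v^{1/D}$, $r=v^{1/2}$ and $t=\lfloor D/2\rfloor$. Define
$$F=[0,p]^D\ \cup\ \{x\in[0,1]^D:|\{i:x_i>r\}|\le t\}.$$
The second set has the form used in the evaluation lower bound of Havasi et al. Here $V=\max(v,r^{D-t})=v$.

We show by induction that all bounds stay in $\{r,1\}$, and that a call on $J$ leaves at most $t$ ones in $J$. Before the call, $J$ contains at most $t+1$ ones. If it contains at most $t$, its box is pure and stays unchanged.

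If it contains $t+1$ ones, a pure sub-box must either lower all of them to at most $p$, or lower one to at most $r$. Since $p^{t+1}<r$, every largest sub-box lowers exactly one of them to $r$ and changes nothing else. This completes the induction, and the output has volume at most $r^{D-t}\le v^{D/4}$. ∎

### B.2 Proof of Theorem 4.2(a)

Write $x^+$ and $x^-$ for the positive and negative parts of $x$. In $[-1,1]^D$, take the convex region
$$F=\Big\{x:\ \max\big(\|x^+\|_\infty,\tfrac13\|x^+\|_1\big)+\tfrac43\|x^-\|_\infty\le1\Big\}.$$
The box $[-3/4,0]^D$ is pure, and each leaf receives $[-3/4,1]$.

Let $|J|\in\{2,3\}$. A pure box on $J$ satisfies $u_i+\frac43l_j\le1$ for all $i\ne j$. Summing around a cycle through $J$ gives
$$\sum_{i\in J}(u_i+l_i)\le|J|-\frac13\sum_{i\in J}l_i.$$
By AM–GM, the pure box $[0,1]^J$ is the unique largest one. Every merge call at a node of size two or three therefore returns it.

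Every feature lies in such a node, so all the $l_i$ become zero. The output is then $[0,u]$ with $\sum_iu_i\le3$, and its geometric mean width is at most $3/D$. Hence $R\ge D/4$. ∎

### B.3 Proof of Theorem 4.2(b)

**The instance.** Fix $\gamma\in(0,1)$ with $\gamma/2>1/2-\epsilon$. Put $\gamma'=(1+\gamma)/2$, $M=\lceil\ln^2D\rceil$ and $n_0=M^3$. Assign each feature independently to $Z$ or $B$ with equal probability. For $i\in B$, draw an independent uniform $\varphi_i\in[0,1)$ and define
$$q_i(n)=\exp\Big(-\tfrac1M\big\lfloor\gamma M\ln\max(1,n/n_0)+\varphi_i\big\rfloor\Big).$$
This function is nonincreasing and equals $1$ for $n\le n_0$. For $n\ge n_0$ it is within a factor of two of $(n_0/n)^\gamma$. Let $F$ be the convex hull of the sets
$$Q_m=\Big\{x\in[0,1]^D:\ \sum_{i\in Z}x_i\le m,\ \ x_i\le q_i(m)\text{ for }i\in B\Big\},\qquad 0\le m\le D.$$
It is closed under decreasing coordinates and contains the indicator vectors of both $B$ and $Z$. So $[0,1/2]^D$ is pure.

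**Few bounds change at once.** The $O(D\log D)$ call sets are independent of the instance. Consider a call set $J$ with $n=|J\cap Z|>n_0$. Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, all such sets satisfy $|J\cap B|\le(1+o(1))n$.

Given $Z$, each $i\in J\cap B$ has $q_i(n)<q_i(n-1)$ independently with probability at most $\gamma M/(n-1)$. By Chernoff's bound, more than $\gamma'M$ features do so with probability $\mathrm e^{-\Omega(M)}$. With probability $1-o(1)$, this happens for no call. Assume so from now on.

**The calls.** We show by induction that a call on $J$, with $n=|J\cap Z|$ and current bounds $u$, returns the box $[0,w]$ given by
$$w_i=1\ \ (i\in J\cap Z),\qquad w_i=\min(u_i,q_i(n))\ \ (i\in J\cap B).$$
This box lies in $Q_n$, and by induction it lies within the current bounds. Let $S=\{i\in J:w_i<u_i\}$, which is a subset of $B$. If $n\le n_0$, then $S$ is empty and the claim is immediate.

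Otherwise, $J$ is an earlier call set plus one feature. If that feature is in $B$, then $|S|\le1$. If it is in $Z$, every $i\in S$ has $q_i(n)<q_i(n-1)$. In both cases $|S|\le\gamma'M$.

For any pure box $[0,x]$ on $J$ with $0<x\le u$,
$$\sum_{i\in J}\ln\frac{x_i}{w_i}\le\sum_{i\in J}\Big(\frac{x_i}{w_i}-1\Big)\le\ell(x):=\sum_{i\in J\cap Z}(x_i-1)+\sum_{i\in S}\Big(\frac{x_i}{q_i(n)}-1\Big).$$
The first inequality is strict unless $x=w$. Since $\ell$ is affine, it suffices to show that $\ell\le0$ on each $Q_m$.

For $m\ge n$, every term of $\ell$ is nonpositive. For $m<n$, it suffices to show that
$$\sum_{i\in S}\Big(\frac{q_i(m)}{q_i(n)}-1\Big)\le n-m.\tag{9}$$

- If $m\ge n\mathrm e^{-1/M}$, the floors defining $q_i(m)$ and $q_i(n)$ differ by at most one. The left side of (9) is at most $\gamma'M(\mathrm e^{1/M}-1)$, which is at most $1$ for large $D$.
- If $m<n\mathrm e^{-1/M}$, then $n-m\ge n/(2M)$. The left side of (9) is at most $M\cdot2n/n_0=2n/M^2$, which is smaller for large $D$.

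This completes the induction.

**The output.** With probability $1-o(1)$, both $Z$ and $B$ have size $(1/2+o(1))D$. After the call on $[D]$, every side in $B$ is at most $2(n_0/|Z|)^\gamma$. Hence $R\ge D^{\gamma/2-o(1)}\ge D^{1/2-\epsilon}$. By averaging, some fixed instance has this property with probability $1-o(1)$ over the splits. ∎
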